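# The limits of stability for resampling and reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampling-reweighting (RR) scheme of An and Ying draws each term of a finite sum with probability proportional to its gradient norm. It minimizes the gradient variance, and its stability has been compared with that of stochastic gradient descent (SGD) through second moments. We determine how far this stability extends.

For smooth convex terms with a common minimizer, let $h$ be the step size times the mean smoothness constant. As $h\to0$, the highest moment order in which RR is stable on every such problem is $2h^{-2}(\log\frac1h+2\log\log\frac1h+O(1))$. We then consider least squares with $n\asymp d$ random unit features in $\mathbb R^d$, where SGD has uniformly bounded trajectories at every step size $\eta\le1$. With high probability, RR has this property for $\eta\le e^{-Kd}$ but makes power-law excursions for $e^{-cd}\le\eta\le1$. The proofs also give a determinant bound in the perceptron cycling theorem, and show that the constant in that theorem is exponential in $d$ even for well-conditioned random data.

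## 1. Introduction

This paper studies how firmly importance sampling holds stochastic gradient iterates near a minimum. For $L=\frac1n\sum_{i=1}^n l_i$, the RR scheme of An and Ying [2] is

$$
\theta_{k+1}=\theta_k-\eta\,C(\theta_k)\frac{\nabla l_j(\theta_k)}{\|\nabla l_j(\theta_k)\|},\qquad C(\theta)=\frac1n\sum_{i=1}^n\|\nabla l_i(\theta)\|. \tag{1.1}
$$

The index $j$ is drawn with probability $\|\nabla l_j(\theta_k)\|/(nC(\theta_k))$. If $C(\theta_k)=0$, the iterate stays where it is. By SGD we mean the update $\theta_k-\eta\nabla l_j(\theta_k)$ with $j$ uniform.

An and Ying proposed (1.1) to keep the iterates in a sharp valley that SGD would leave. They support it with a mean-square stability criterion at an interpolating solution, a local convergence rate, and a Chebyshev bound on the deviation from gradient flow. They conclude that RR tolerates more step sizes than SGD and behaves more deterministically.

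All three arguments use second moments. SGD has a much stronger property. If the terms are convex and $\beta_i$-smooth with a common minimizer, and $\eta\max_i\beta_i\le2$, then its distance to that minimizer never increases. We ask how much of this property survives under RR.

### 1.1. Main contributions

1. We find the sharp moment order. For smooth convex terms with a common minimizer and small $h=\frac\eta n\sum_i\beta_i$, RR is stable in every moment up to
$$q(h)=\frac2{h^2}\Big(\log\frac1h+2\log\log\frac1h\Big).$$
At order $q(h)+O(h^{-2})$ it is unstable on a least-squares problem with three data points in the plane (Theorem 3.1).

2. We show that the instability is typical. For least squares with $n\asymp d$ random unit features, the largest step size in $(0,1]$ that keeps RR uniformly bounded is $e^{-\Theta(d)}$ with high probability. For $e^{-cd}\le\eta\le1$ and labels that cannot be interpolated, RR is almost surely unbounded and its stationary laws are heavy-tailed. SGD with the same data and step size stays in a bounded set (Theorem 3.5).

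3. We quantify the perceptron cycling theorem from both sides. For unit vectors, its constant is at most the rank divided by the smallest volume of a basis (Lemma 3.3). For $n\asymp d$ random unit vectors it is $e^{\Theta(d)}$ with high probability (Corollary 3.8).

The tail exponents are large when $\eta$ is small. These results concern rare excursions and limit the guarantees that can hold for RR. They do not contradict its good mean-square behavior.

### 1.2. Related work

Gradient-norm sampling was studied before [2] as a variance reduction method [13, 21]. Sampling in proportion to smoothness constants is analyzed in [17]. Mean-square linear stability of SGD is developed in [19, 20], and Ma and Ying [14] introduced its higher-moment version. Galli, Parletta and Paudice [7] use contraction of moments to bound the tails of SGD under interpolation.

Heavy tails and spikes of SGD have been traced to multiplicative noise [8, 10, 12]. For least squares, that mechanism needs a sampled curvature above $2/\eta$. Ours operates when every curvature is far below $2/\eta$. We know of no earlier sharp moment order or boundedness threshold for (1.1).

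The perceptron cycling theorem says that perceptron iterates on a finite data set are bounded [4, 16]. Amaldi and Hauser [1] gave explicit data-dependent bounds. Related results for products of projections appear in [9, 15]. Czerwiński et al. [6] use chains of subspaces to obtain the bound $(2/\delta)^{d-1}$, where $\delta$ is the least nonzero distance from a unit data vector to a span of others. They also give an example of size $\Omega(\sqrt d/\delta)$. (These two bounds are quoted from memory and are not used below.) Our upper bound also works with spans of the data and is at most $d\,\delta^{-(d-1)}$. Our lower bound is exponential in $d$ with $\delta$ near 1. It uses the order of updates to prevent cancellation, an idea familiar from chaotic relaxation [5].

## 2. Main idea from a planar example

The length of an RR step does not depend on which term is drawn. A term that is almost fitted is drawn rarely, but when it is, the iterate overshoots. Two nearly parallel features can repeat this overshoot indefinitely.

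### 2.1. Three data points

For small $\eta>0$, set

$$\epsilon=\frac1{\log(1/\eta)},\qquad \delta=\frac\eta2(1-4\epsilon),\qquad \kappa=\sqrt{1-\delta^2}.$$

With $\theta=(X,Y)$, take one large feature and two small ones:

$$
l_0=\frac{3(1-\epsilon)}2Y^2,\qquad l_\pm=\frac{3\epsilon}4(\pm\kappa X+\delta Y)^2. \tag{2.1}
$$

The mean smoothness constant is 1, and the origin is the unique minimizer. SGD never increases $\|\theta\|$ when $\eta\le2/3$.

**Lemma 2.1.** *Let $p=\eta\epsilon^2/2$ and $g=1+\frac{\eta^2}2(1-5\epsilon)$. For all sufficiently small $\eta$, there is a cone with nonempty interior such that RR started in it satisfies*

$$\mathbb P\big(\|\theta_k\|\ge\tfrac12g^k\|\theta_0\|\big)\ge p^k\qquad\text{for all }k.$$

*Proof.* Suppose $Y>0$ and $z:=\kappa|X|/Y\in(\delta,\eta]$. By symmetry, assume $X<0$. Then $C(\theta)=mY$, where $m=1-\epsilon+\epsilon z\le1$. The term $l_+$ is drawn with probability $\epsilon(z-\delta)/(2m)$, and its step is $\eta mY(\kappa,\delta)$. The new point satisfies

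$$
\frac{Y'}Y=1+\eta m\delta\ge g,\qquad \frac{\kappa X'}{Y'}=f(z):=\frac{\eta m\kappa^2-z}{1+\eta m\delta}.
$$

On $[0,\eta]$ we have $|f'|\le1-\eta\epsilon\kappa^2+\eta^2\epsilon\delta<1$. Since $f(0)>0\ge f(\eta)$, there is a fixed point, and it equals $z_*=\frac\eta2(1-\epsilon)+O(\eta^2)$.

Hence $f$ maps $I=[z_*-\eta\epsilon/4,\,z_*+\eta\epsilon/4]$ into itself. For small $\eta$, we have $z-\delta\ge\eta\epsilon$ on $I$. From any point of the cone $\{Y>0,\ z\in I\}$, RR therefore stays in the cone and multiplies $Y$ by at least $g$ with probability at least $p$. Finally, $Y\ge\|\theta\|/2$ on this cone. ∎

The next section shows that this example is essentially the worst one. It also shows that nearly parallel features are unnecessary in high dimension.

## 3. Analysis of the general case

### 3.1. Stability of moments

Assume that each $l_i$ is convex with $\beta_i$-Lipschitz gradient, where $\beta_i>0$, and that all terms are minimized at $\theta^*$. Write

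$$\bar\beta=\frac1n\sum_i\beta_i,\qquad h=\eta\bar\beta,\qquad x_k=\theta_k-\theta^*.$$

This includes the linearized least-squares model in the stability analysis of [2]. There $\bar\beta=\operatorname{tr}H$, with $H$ the Hessian of $L$.

**Theorem 3.1.** *There are absolute constants $h_0,K>0$ with the following properties.*

*(a) If $h\le2$, then $\|x_k\|^q$ is a supermartingale for $0<q\le\max\{2,\frac2{h^2}\log\frac{2e}h\}$.*

*(b) If $h\le h_0$, the same holds for $0<q\le q(h)$. In particular, for $x_0\neq0$ and $R\ge1$,*

$$\mathbb P\big(\sup_k\|x_k\|\ge R\|x_0\|\big)\le R^{-q(h)}.$$

*(c) Let $h\le h_0$ and $q\ge q(h)+K/h^2$. On problem (2.1) with $\eta=h$, there is an open cone of starting points from which $\mathbb E\|x_k\|^q$ grows exponentially. From these points, the probability in (b) is at least $R^{-q}$ for all large $R$.*

*Proof.* Fix the current iterate $\theta$, and let $x$ and $x_+$ be the current and next errors. We may assume $C(\theta)>0$. Put

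$$\mu_i=\frac{\beta_i}{n\bar\beta},\qquad t_i=\frac{\|\nabla l_i(\theta)\|}{\beta_i\|x\|}\in[0,1],\qquad \bar t=\sum_i\mu_it_i,\qquad \tau_i=\frac{t_i}{\bar t}.$$

Term $i$ is drawn with probability $\mu_i\tau_i$, and the step has length $h\bar t\|x\|$. Cocoercivity gives $\langle\nabla l_i,x\rangle\ge\|\nabla l_i\|^2/\beta_i$. So when $i$ is drawn,

$$\frac{\|x_+\|^2}{\|x\|^2}\le1-2h\bar t^{\,2}\tau_i+h^2\bar t^{\,2}.$$

Since $\sum_i\mu_i\tau_i^2\ge1$, the standard case $q=2$ follows. By Jensen's inequality, the supermartingale property passes from any order to all lower positive orders.

For general $q$, set $\lambda=qh\bar t^{\,2}$. The inequality $1+z\le e^z$ gives

$$
\frac{\mathbb E\|x_+\|^q}{\|x\|^q}\le F:=e^{h\lambda/2}\sum_i\mu_i\tau_ie^{-\lambda\tau_i}. \tag{3.1}
$$

(a) Consider the function equal to $\tau e^{-\lambda\tau}$ on $[0,1/\lambda]$ and to $1/(e\lambda)$ afterwards. It is a concave majorant of $\tau e^{-\lambda\tau}$. Since $\sum_i\mu_i\tau_i=1$, Jensen's inequality yields

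$$
\log F\le\begin{cases}h\lambda/2-\lambda,&\lambda\le1,\\ h\lambda/2-1-\log\lambda,&\lambda\ge1.\end{cases}
$$

The first expression is nonpositive. The second is convex in $\lambda$, and is nonpositive at $\lambda=1$ and at $\lambda_1=\frac2h\log\frac{2e}h$. Thus $F\le1$ whenever $\lambda\le\lambda_1$. As $\lambda\le qh$, this proves (a).

(b) Let $\ell=\log(1/h)$, $q=q(h)$ and $Q=qh^2/2=\ell+2\log\ell$. Only the case $\lambda>\lambda_1$ remains. In that case $\lambda\ge2\ell/h$ and $Q\bar t^{\,2}\ge\ell$, so $\bar t\ge1/2$ for small $h$.

The indices with $t_i\le1/2$ have $\mu$-mass at most $2(1-\bar t)\le2(1-\bar t^{\,2})$. Their contribution to $F$ is at most

$$
\frac{2e^Q}{e\lambda}(1-\bar t^{\,2})e^{-Q(1-\bar t^{\,2})}\le\frac{2e^Q}{e^2\lambda Q}\le e^{-2}.
$$

The other indices have $\tau_i\in(1/2,2]$. They contribute at most $2e^{Q-\lambda/2}\le2\ell^2h^{-1}e^{-\ell/h}$, which tends to zero. So $F\le1$ for small $h$. The probability bound is the maximal inequality for nonnegative supermartingales.

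(c) Lemma 2.1 gives $\mathbb E\|x_k\|^q\ge(pg^q)^k(\|x_0\|/2)^q$. It also gives an escape probability of at least $p(2R)^{-\alpha_0}$, where

$$
\alpha_0=\frac{\log(1/p)}{\log g}=\frac2{h^2}(\ell+2\log\ell+\log2)\big(1+O(1/\ell)\big)=q(h)+O(h^{-2}).
$$

Both claims follow for $q>\alpha_0$. ∎

**Remark 3.2.** For least squares, $\bar t^{\,2}\le\|H\|/\operatorname{tr}H$. The proof of (a) therefore covers all orders up to $\frac{\operatorname{tr}H}{\|H\|}\cdot\frac2{h^2}\log\frac{2e}h$.

### 3.2. Stability of all trajectories

The data in (2.1) depend on $\eta$. We now fix a least-squares problem and ask when every trajectory is bounded.

For a finite set $U$ of unit vectors, define

$$\Lambda(U)=\frac{\dim\operatorname{span}U}{\min_B\operatorname{vol}(B)}.$$

The minimum is over bases $B\subseteq U$ of $\operatorname{span}U$, and $\operatorname{vol}(B)$ is the square root of the Gram determinant. Note that $\Lambda(U)\ge1$.

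**Lemma 3.3.** *Let $\rho\ge0$. Suppose $x_{k+1}=x_k+s_kv_k$, where $s_k\ge0$, $v_k\in\pm U$ and $\langle v_k,x_{k+1}\rangle\le\rho$. Then*

$$\|x_k\|^2\le\|x_0\|^2+\rho^2\Lambda(U)^2\qquad\text{for all }k.$$

*Proof.* For each nonzero subspace $W$ spanned by elements of $U$, put $r_W=\rho\Lambda(U\cap W)$. Set $r_{\{0\}}=0$.

Let $v\in\pm U$ have distance $\delta>0$ from $W$, and let $W'=W+\mathbb Rv$. Appending $v$ to a basis of $W$ multiplies its volume by $\delta$, and all volumes are at most 1. Therefore

$$r_{W'}\ge(r_W+\rho)/\delta. \tag{3.2}$$

In particular, $r_W\le\rho\Lambda(U)$ for every $W$. Define the convex function

$$\Phi(x)=\max_W\big[\operatorname{dist}(x,W)^2+r_W^2\big].$$

It satisfies $\|x\|^2\le\Phi(x)\le\|x\|^2+\rho^2\Lambda(U)^2$.

Let $W$ attain the maximum at $x$, and decompose $x=x_W+x^\perp$ orthogonally with $x_W\in W$. We claim that, for $v\in\pm U$,

$$\langle v,x^\perp\rangle>0\quad\Longrightarrow\quad\langle v,x\rangle\ge\rho.$$

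Under the hypothesis, $v\notin W$. Put $\xi=\langle v,x^\perp\rangle/\delta>0$. Comparing $W$ with $\{0\}$ in the maximum gives $\|x_W\|\le r_W$. Comparing it with $W'$ gives $\xi^2\ge r_{W'}^2-r_W^2$. By (3.2),

$$\delta^2\xi^2\ge(r_W+\rho)^2-\delta^2r_W^2\ge\big(\rho+\sqrt{1-\delta^2}\,r_W\big)^2.$$

Thus $\langle v,x\rangle\ge\delta\xi-\sqrt{1-\delta^2}\,r_W\ge\rho$, proving the claim.

On the half-open segment $[x_k,x_{k+1})$ we have $\langle v_k,x\rangle<\rho$. By the claim, every maximizing term has nonpositive derivative in the direction $v_k$. Hence $\Phi(x_{k+1})\le\Phi(x_k)$. ∎

**Theorem 3.4.** *Let $l_i=\frac12(\langle a_i,\theta\rangle-y_i)^2$ with $a_i\ne0$. Put $\Lambda=\Lambda(\{a_i/\|a_i\|\})$ and $h=\eta\operatorname{tr}H$. Let $\theta^*$ minimize $L$, and set $b=\max_i|\langle a_i,\theta^*\rangle-y_i|/\|a_i\|$. If $h\Lambda\le1/2$, every RR trajectory satisfies*

$$\|\theta_k-\theta^*\|\le2\|\theta_0-\theta^*\|+3\Lambda b.$$

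*Every SGD trajectory satisfies the same bound whenever $\eta\max_i\|a_i\|^2\le1$.*

*Proof.* Put $x_k=\theta_k-\theta^*$. Each step starts towards a hyperplane within distance $b$ of $\theta^*$. Its unit direction $v_k$ therefore satisfies $\langle v_k,x_k\rangle\le b$. An SGD step does not cross the hyperplane, so Lemma 3.3 applies with $\rho=b$.

For RR, fix $N$ and let $R=\max_{k\le N}\|x_k\|$. The first $N$ steps have length at most $h(R+b)$. Lemma 3.3 with $\rho=b+h(R+b)$ gives $R\le\|x_0\|+\frac32\Lambda b+\frac12R$. ∎

In example (2.1), $h\Lambda\to2$ as $\eta\to0$. The condition $h\Lambda\le1/2$ is thus optimal up to the value of the constant.

### 3.3. Random features

Let $u_1,\dots,u_n$ be independent uniform unit vectors in $\mathbb R^d$, and let $A$ be the matrix with these rows. Put $r(\theta)=A\theta-y$ and $l_i=r_i^2/2$. Then $h=\eta$. RR draws row $i$ with probability $|r_i|/\|r\|_1$ and moves a distance $\eta\|r\|_1/n$ in the direction $-\operatorname{sign}(r_i)u_i$.

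"With high probability" refers to the features and means with probability tending to 1 as $d\to\infty$.

**Theorem 3.5.** *Fix $\gamma\ge1$ and suppose $d/\gamma\le n\le\gamma d$. There are $c,K>0$, depending only on $\gamma$, such that with high probability the following hold for all $y$, $\theta_0$ and $\eta>0$.*

*(a) If $\eta\le e^{-Kd}$, all RR trajectories from $\theta_0$ lie in one bounded set. The same holds for SGD if $\eta\le1$.*

*(b) Let $e^{-cd}\le\eta\le1$, $r(\theta_0)\ne0$ and $\alpha=(d/\eta)^K$. Then RR satisfies*

$$\mathbb P\big(\sup_k\|r(\theta_k)\|\ge R\|r(\theta_0)\|\big)\ge(2R)^{-\alpha}\qquad\text{for all }R\ge1.$$

*Moreover, $\sup_k\mathbb E\|r(\theta_k)\|^q=\infty$ for $q>\alpha$.*

*(c) In (b), suppose also that $A\theta=y$ has no solution. Then RR is almost surely unbounded. It has a stationary law, and every stationary law has infinite $q$-th moment for $q>\alpha$.*

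We use the following standard facts [3, 18] about independent uniform unit vectors in $\mathbb R^D$, $D\ge3$.

* **(P1)** For one such vector $u$ and a fixed unit vector $a$, we have $\mathbb P(|\langle a,u\rangle|\le z)\le z\sqrt D$ and $\mathbb P(|\langle a,u\rangle|\ge z)\le2e^{-Dz^2/2}$.
* **(P2)** With high probability, a matrix with $k=O(D)$ such rows has its $\min(k,D)$ singular values within $\sqrt{k/D}+o(1)$ of 1.

The proof rests on two lemmas. A *Kaczmarz path* for a set $T$ of unit vectors starts at a unit vector $\xi_0$ and follows

$$\xi_k=\xi_{k-1}-c_kt_k,\qquad c_k=\langle t_k,\xi_{k-1}\rangle,\qquad t_k\in T.$$

Its length is $\sum_k|c_k|$. Although $\sum_kc_k^2\le1$, the length can be exponentially large.

In both lemmas, $0<\epsilon\le10^{-4}$ is fixed, $m=\lfloor\epsilon d\rfloor$, and the positive constants depend only on $\epsilon$.

**Lemma 3.6 (long paths).** *Let $T$ consist of $2m$ independent uniform unit vectors in $\mathbb R^{d-m}$. With high probability, for every $1\le\ell\le e^{c'd}$, there is a Kaczmarz path for $T$ of length at least $\ell$ with at most $(d\ell)^{K'}$ steps.*

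The second lemma follows such a path backwards and gains from an overshoot at each of its steps.

**Lemma 3.7 (steering).** *Let $S$ consist of $3m$ independent uniform unit vectors in $\mathbb R^d$. Let $u_\star$ be the first of them and $W=\operatorname{span}S$. With high probability, the following holds for every $s_0\in[e^{-c''d},1]$ and every function $s:W\to[s_0,\infty)$.*

*Put $\tau=s_0d^{-9}$. Call*

$$x\longmapsto x-s(x)\operatorname{sign}(\langle u,x\rangle)\,u$$

*a move if $u\in S$ and $|\langle u,x\rangle|\ge\tau$. From any $x\in W$ with $|\langle u_\star,x\rangle|\ge\tau$, some sequence of at most $(d/s_0)^{K''}$ moves reaches a point of norm greater than 1.*

The lemmas are proved in Appendices A and B.

*Proof of Theorem 3.5.* (a) The volume of $\min(n,d)$ given rows is a product of independent Gram–Schmidt distances. The $i$-th distance $\delta_i$ is distributed as the norm of the projection of a uniform unit vector onto a subspace of dimension $j=d-i+1$. The norm and direction of a Gaussian vector are independent. Hence, with $\chi_j$ the norm of a standard Gaussian vector in $\mathbb R^j$,

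$$\mathbb E\delta_i^{-1/2}=\frac{\mathbb E\chi_j^{-1/2}}{\mathbb E\chi_d^{-1/2}}=O\big((d/j)^{1/4}\big).$$

Since $d^d/d!\le e^d$, we get $\mathbb E\operatorname{vol}^{-1/2}\le e^{O(d)}$. Markov's inequality and a union bound over at most $2^n$ bases give $\Lambda\le e^{Kd}/2$ with high probability. Theorem 3.4 applies.

(b) Set $\epsilon=\min\{10^{-4},1/(6\gamma)\}$ and $M=2+\sqrt\gamma$. Fix disjoint blocks $S,S'$ of $3m$ rows each, with spans $W,W'$. By (P1) and (P2), with high probability:

* both blocks satisfy Lemma 3.7;
* the Gram matrix of $S\cup S'$ has spectrum in $[0.9,1.1]$;
* $\|A\|\le M$, and $|\langle u_i,u_j\rangle|\ge d^{-4}$ for all $i,j$.

We prove the following claim, for a suitable $K$.

*From any $\theta$ with $r(\theta)\ne0$, RR at least doubles $\|r\|$ within $\alpha$ steps with probability at least $2^{-\alpha}$.*

The scheme commutes with scaling $(\theta,y)$, so assume $\|r(\theta)\|=1$.

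*Choosing a block.* Let $\Delta_S(\theta)=\min_{w\in W}\|r(\theta+w)\|$, and define $\Delta_{S'}$ likewise. Let $w,w'$ be the minimizers and $\Delta$ the larger of the two values. Then $\|A(w-w')\|\le2\Delta$. Restricting to the rows of $S\cup S'$ shows that the coefficients of $w-w'$ in that basis have norm at most $2\Delta/0.9$. Hence $\|w\|\le3\Delta$ and

$$1\le\Delta+\|Aw\|\le4M\Delta.$$

We may therefore assume $\Delta_S(\theta)\ge1/(4M)$.

*Starting the moves.* Some row has $|r_i|\ge n^{-1/2}$, and it is drawn with probability at least $1/n$. Its step changes the residual of $u_\star$ by at least $\eta d^{-4}/n$. It changes $r$ by at most $M/\sqrt n$, which is below $1/(8M)$ for large $d$. So either before or after this step we are at a point $\theta'$ with

$$|r_\star(\theta')|\ge\frac{\eta d^{-4}}{2n},\qquad \Delta_S(\theta')\ge\frac1{8M}.$$

*Steering.* Let $\theta^\circ\in\theta'+W$ be the point that fits all rows of $S$. Parametrize $\theta'+W$ as $\theta^\circ+3x$, $x\in W$. In the variable $x$, an RR step on a row of $S$ has length at least $s_0=\eta/(24Mn)$, and the length does not depend on the row.

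If $c<c''$ and $d$ is large, the hypotheses of Lemma 3.7 hold at $\theta'$. Since $\|r\|\ge3\sqrt{0.9}\,\|x\|\ge2\|x\|$, the moves from that lemma bring $\|r\|$ to at least 2. Until this happens, each prescribed move has probability at least $\tau/\sqrt n$. The total probability is at least

$$n^{-1}(\tau/\sqrt n)^{(d/s_0)^{K''}}.$$

This proves the claim after enlarging $K$.

By the strong Markov property, for every integer $j\ge1$,

$$
\mathbb P\Big(\max_{1\le k\le j\alpha}\|r(\theta_k)\|\ge2^j\|r(\theta_0)\|\Big)\ge2^{-\alpha j}. \tag{3.3}
$$

This gives the tail bound. By a union bound, some $k\le j\alpha$ also satisfies

$$\mathbb E\|r(\theta_k)\|^q\ge\frac{2^{(q-\alpha)j}}{j\alpha}\|r(\theta_0)\|^q.$$

The right side is unbounded in $j$ when $q>\alpha$.

(c) Now $\|r\|\ge r_{\min}>0$ everywhere. By (3.3), the level $2^jr_{\min}$ is reached within $j\alpha$ steps with probability at least $2^{-\alpha j}$, from every state. Every such level is therefore reached almost surely. Starting from a stationary law $\pi$ gives

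$$\pi\big(\|r\|\ge2^jr_{\min}\big)\ge\frac{2^{-\alpha j}}{j\alpha},$$

which proves the moment claim.

It remains to show that $\pi$ exists. Almost surely $A$ has full rank, so inconsistency forces $n>d$ and $H\succ0$. Let $\theta^*$ minimize $L$ and put $x=\theta-\theta^*$. Unbiasedness and $C^2\le2L$ give

$$\mathbb E\|x_+\|^2\le\|x\|^2-\eta\langle x,Hx\rangle+2\eta^2L(\theta^*).$$

So the laws of the iterates are tight. The transition kernel is weakly continuous, because a row's probability vanishes where its step direction jumps. The Krylov–Bogoliubov theorem gives a stationary law. ∎

Define the *perceptron constant* $\mathcal P(U)$ as the supremum of $\|x_k\|$ over all sequences with $x_0=0$, $x_{k+1}=x_k+v_k$, $v_k\in\pm U$ and $\langle v_k,x_k\rangle\le0$.

**Corollary 3.8.** *Every finite set $U$ of unit vectors satisfies $\mathcal P(U)\le\Lambda(U)$. For the random features of Theorem 3.5, $\mathcal P(U)=e^{\Theta(d)}$ with high probability.*

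*Proof.* The upper bounds follow from Lemma 3.3 with $\rho=1$ and the estimate on $\Lambda$ above. For the lower bound, apply Lemma 3.7 with $s\equiv s_0=e^{-c''d}$, starting at $s_0u_\star$. Then divide the trajectory by $s_0$. ∎

Taking $n=\lceil d/\gamma\rceil$ with $\gamma$ large makes the Gram matrix as close to the identity as desired. Thus no polynomial in the dimension and the condition number bounds $\mathcal P$, even for linearly independent data.

### 3.4. A comment on defensive sampling

A standard mixture [11, 17] removes the instability in the setting of Section 3.1. For $h<2$, draw term $i$ with probability

$$p_i=\Big(1-\frac h2\Big)\frac{\|\nabla l_i\|}{nC}+\frac h2\,\frac{\beta_i}{n\bar\beta},$$

and weight its gradient by $1/(np_i)$. The effective step size on $l_i$ is at most $2/\beta_i$, so $\|x_k\|$ never increases. The estimator has second moment at most $C^2/(1-h/2)$, compared with $C^2$ for RR. The excursions are therefore the price of the last factor $1+O(h)$ in the second moment.

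## 4. Conclusion

For smooth convex terms with a common minimizer and small $h$, the mean-square stability of RR extends to order $q(h)+O(h^{-2})$ and no further. For least squares with $n\asymp d$ random unit features and $\eta\le1$, uniform boundedness requires an exponentially small step size.

Two quantities remain undetermined for random features. One is the constant in the threshold $e^{-\Theta(d)}$. The other is the exact tail exponent. Under interpolation and for $e^{-cd}\le\eta\le1$, Remark 3.2 and Theorem 3.5 place it between $\Omega(d\eta^{-2}\log(2e/\eta))$ and $(d/\eta)^K$.

## Appendix A. Proof of Lemma 3.6

Write $P_V$ for the orthogonal projection onto $\operatorname{span}V$. Put $D=d-m$ and $w=\lceil400/\epsilon^2\rceil$. Note that $w$ is a constant, and that $m/D\ge\epsilon$ for large $d$.

From $T$, take a set $U$ of $m$ vectors and $\lfloor m/w\rfloor$ further disjoint groups $J_1,J_2,\dots$ of $w$ vectors each. Define

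$$B_k=U\cup J_1\cup\dots\cup J_{k-1},\qquad \Pi_k=I-P_{B_k}.$$

Let $e_k$ be the unit vector in the direction $\sum_{t\in J_k}t$. With high probability, the following hold for all relevant $k$.

1. The Gram matrix of $T$ has spectrum in $[0.9,1.1]$. In particular, $\|\Pi_kt\|^2\ge0.9$ for $t\in J_k$.
2. Distinct $t,t'\in J_k\cup J_{k+1}$ satisfy $|\langle t,t'\rangle|\le d^{-1/4}$ and $|\langle t,\Pi_kt'\rangle|\le d^{-1/4}$.
3. Each $v\in J_1$ has $|\langle u,v\rangle|\ge1/d$ for some $u\in U$.
4. For $v\in J_{k+1}$, both $\sum_{u\in U}\langle u,v\rangle^2$ and $\sum_{u\in U}\langle u,e_k\rangle^2$ are at most $1.1\,m/D$, and
$$\sum_{u\in U}\big(\langle u,v\rangle\langle u,e_k\rangle\big)_+\ge0.3\,m/D.$$

The first three follow from (P1), (P2) and a union bound. For the fourth, condition on $v$ and $e_k$, which are independent of $U$ and have inner product $o(1)$. After multiplication by $D$, the summands in each sum are independent and uniformly subexponential. Their means are $1$, $1$ and $1/\pi+o(1)$, respectively. Bernstein's inequality [18] gives failure probability $e^{-\Omega(m)}$ for each $v$. All $o(1)$ terms below are uniform in $k$.

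**The induction.** Temporarily allow *free operations* $\xi\mapsto(I-P_V)\xi$, for $V\subseteq T$, which add nothing to the length. We claim that each $v\in J_k$ starts a path that

* uses only vectors of $B_k$,
* has length at least $2^{k-1}/d$, and
* has at most $(6w)^{k-1}$ operations.

For $k=1$, use property 3. Assume the claim for $k$, and take $v\in J_{k+1}$. We first create a large total residual on $J_k$. Let

$$V=\{u\in U:\langle u,v\rangle\langle u,e_k\rangle>0\}.$$

Put $a=(\langle u,v\rangle)_{u\in V}$ and $b=(\langle u,e_k\rangle)_{u\in V}$. The Gram matrix $G_V$ satisfies $\|G_V^{-1}-I\|\le1/9$. By property 4,

$$\langle e_k,P_Vv\rangle=b^\top G_V^{-1}a\ge\Big(0.3-\frac{1.1}9\Big)\frac mD\ge\frac\epsilon6.$$

Set $\xi'=(I-P_V)v$. Property 2 gives

$$\sum_{t\in J_k}|\langle t,\xi'\rangle|\ge\frac{\epsilon\sqrt w}6-o(1)\ge\frac{10}3-o(1).$$

Two more free operations lead to

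$$\xi''=\Pi_k(I-P_{J_k})\xi'=\Pi_kv-\Pi_kP_{J_k}\xi'.$$

By property 2, $\langle t,\xi''\rangle=-\|\Pi_kt\|^2\langle t,\xi'\rangle+o(1)$ for $t\in J_k$. Hence

$$\xi''\perp B_k,\qquad \sum_{t\in J_k}|\langle t,\xi''\rangle|\ge3-o(1). \tag{A.1}$$

Now process the vectors $t\in J_k$ one at a time. Let $\xi\perp B_k$ be the current point and $c_t=\langle t,\xi\rangle$. Project along $t$ to reach $\xi-c_tt$. Then apply the operations of the path that starts at $t$. They are linear and fix $\xi$, so they contribute length at least $|c_t|2^{k-1}/d$. Finally apply $\Pi_k$, reaching $\xi-c_t\Pi_kt$.

This point is again orthogonal to $B_k$. Its inner products with the other members of $J_k$ differ from those of $\xi$ by at most $d^{-1/4}$. By (A.1), $\sum_t|c_t|\ge2$ for large $d$, so the total length is at least $2^k/d$. The number of operations is at most $3+w((6w)^{k-1}+2)\le(6w)^k$. This proves the claim.

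**Removing the free operations.** Projecting along the vector of $V$ with the largest absolute inner product with $\xi$ multiplies $\|P_V\xi\|^2$ by at most $1-0.9/|V|$. In a path with $N$ operations, each free operation can therefore be approximated within $N^{-2}$ by $O(d\log(2N))$ ordinary steps.

Projections are nonexpansive, so the accumulated error is at most $1/N$ at every stage. The length decreases by at most 1.

Choose the least $k$ with $2^{k-1}/d\ge\ell+1$. For small enough $c'$, this $k$ is at most $\lfloor m/w\rfloor$. The resulting path has $(d\ell)^{O(1)}$ steps. ∎

## Appendix B. Proof of Lemma 3.7

Split $S$ into $S_0=\{u_1,\dots,u_m\}$, with $u_1=u_\star$, and a set $T$ of $2m$ vectors. Let $P$ be the orthogonal projection onto $W_0=\operatorname{span}S_0$. Put $\Pi=I-P$ and $\tilde t=\Pi t/\|\Pi t\|$. Let $\nu_i\in W_0$ be the unit vector orthogonal to $S_0\setminus\{u_i\}$ with $\langle\nu_i,u_i\rangle>0$.

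Set $\zeta=d^{-4}$. With high probability, the following hold.

* **(G1)** The Gram matrix of $S$ has spectrum in $[0.9,1.1]$.
* **(G2)** Every $t\in T$ satisfies $\zeta\le|\langle t,u_1\rangle|\le\|Pt\|^2/2$.
* **(G3)** For every $t\in T$ and $j\le m$, the numbers $\langle t,\nu_i\rangle\langle\nu_i,\nu_j\rangle$, $i\le m$, include one that is at least $\zeta^2$ and one that is at most $-\zeta^2$.
* **(G4)** The vectors $\tilde t$, $t\in T$, satisfy Lemma 3.6 in $W_0^\perp$.

Property (G1) follows from (P2). Property (G2) follows from (P1) and the concentration of $\|Pt\|^2$ around $m/d$. Given $S_0$, the vectors $\tilde t$ are independent and uniform in $W_0^\perp$, which gives (G4).

For (G3), take $i\ne j$. Then $-\langle\nu_i,\nu_j\rangle$ is the cosine between the components of $u_i$ and $u_j$ orthogonal to the rest of $S_0$. By (P1), with high probability all factors in (G3) have absolute value at least $\zeta$.

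Given $S_0$, the signs of $(\langle t,\nu_i\rangle)_i$ are those of a centered Gaussian vector whose covariance is the inverse Gram matrix of $S_0$. When that Gram matrix has spectrum in $[0.9,1.1]$, the density is at most $(11/9)^{m/2}$ times an isotropic Gaussian density. Each sign pattern thus has probability at most $(11/9)^{m/2}2^{-m}$. Only two patterns violate (G3) for a given pair $(t,j)$, so a union bound applies.

Put $\rho=\sqrt d\,\tau$. For large $d$, we have $\rho\le\zeta^2s_0/16$. Call $x$ *active* if $|\langle u_j,x\rangle|\ge\tau$ for some $j\le m$. The starting point is active. By (G1), an inactive point satisfies $\|Px\|\le\rho$.

We stop the procedure below as soon as $\|x\|>1$. In analyzing it, we may therefore assume $\|x\|\le1$ throughout.

**Step 1.** *Given $f\in W_0$ with $\|f\|\le1$ and an index $i\le m$, at most $3\sqrt d/s_0$ moves in $S_0$ lead from $x$ to a point $x'$ with*

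$$\langle f,x'\rangle\ge\langle f,\nu_i\rangle\langle\nu_i,x\rangle-\rho. \tag{B.1}$$

Write $f=\langle f,\nu_i\rangle\nu_i+\sum_{j\ne i}b_j\sigma_ju_j$, with $b_j\ge0$ and $\sigma_j=\pm1$. By (G1), $\sum_jb_j\le\sqrt d$. While some $j\ne i$ has $\langle\sigma_ju_j,x\rangle\le-\tau$, make the move on $u_j$.

The usual perceptron convergence argument bounds the number of these moves. By (G1), there is a vector $z$ with $\|z\|\le\sqrt d$ and $\langle z,\sigma_ju_j\rangle=1$ for all $j\ne i$. Each move raises $\langle z,x\rangle$ by at least $s_0$, and $|\langle z,x\rangle|\le\sqrt d$.

At termination, $\langle\sigma_ju_j,x'\rangle>-\tau$ for all $j\neq i$, while $\langle\nu_i,x\rangle$ is unchanged. This proves (B.1).

**Step 2.** *Given $t\in\pm T$ and an active point, $O(\sqrt d/s_0)$ moves in $S_0$ reach a point with $\langle Pt,x\rangle\le-2\rho$.*

A move on some $u_j$ is available, and it changes $\langle\nu_j,x\rangle$ by at least $0.9s_0$. Making it if necessary, we have $|\langle\nu_j,x\rangle|\ge s_0/4$. By (G3), choose $i$ with

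$$-\langle t,\nu_i\rangle\langle\nu_i,\nu_j\rangle\langle\nu_j,x\rangle\ge\zeta^2s_0/4\ge4\rho.$$

Apply Step 1 with $f=-\langle t,\nu_i\rangle\nu_i$ and index $j$. The resulting point $x'$ has $-\langle t,\nu_i\rangle\langle\nu_i,x'\rangle\ge3\rho$. Apply Step 1 again with $f=-Pt$ and index $i$. The resulting point $x''$ has $-\langle Pt,x''\rangle\ge2\rho$.

**Step 3.** *Given $t\in\pm T$ and an active point, $O(\sqrt d/s_0^2)$ moves in $S_0\cup\{t\}$ reach an active point with $\langle\tilde t,x\rangle\ge\rho$.*

Repeat the following round while $\langle\Pi t,x\rangle<\rho$. First apply Step 2, which leaves $\Pi x$ unchanged. Now $\langle t,x\rangle<-\rho$. The move on $t$ is therefore available and leads to $x+st$, where $s=s(x)$. If that point is active, make the move and end the round.

Otherwise, $Px=-sPt+e$ with $\|e\|\le\rho$. Let $\mu=\langle t,u_1\rangle$. By (G2), $s|\mu|\ge16\rho$. The move on $u_1$ is thus available and leads to $x'=x+s\operatorname{sign}(\mu)u_1$. Again by (G2),

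$$\langle Pt,x'\rangle\le-s\|Pt\|^2+s|\mu|+\rho\le-2\rho.$$

Make this move, followed by the move on $t$, which is still available and still in the direction $t$. The resulting point $x''$ satisfies

$$Px''\in\mathbb R\,Pt+s\operatorname{sign}(\mu)u_1+e.$$

The squared distance from $u_1$ to $\mathbb R\,Pt$ is $1-\mu^2/\|Pt\|^2\ge3/4$. Hence $\|Px''\|\ge s/2-\rho>\rho$, and $x''$ is active.

In both cases the round ends at an active point and raises $\langle\Pi t,x\rangle$ by at least $0.9s_0$. There are therefore $O(1/s_0)$ rounds. Since $\|\Pi t\|\le1$, the final point has $\langle\tilde t,x\rangle\ge\rho$.

**Step 4.** Take $c''=c'/2$, so that $3/\rho\le e^{c'd}$ for large $d$. By (G4), there is a Kaczmarz path $\xi_k=\xi_{k-1}-c_k\tilde t_k$ in $W_0^\perp$ with

$$\sum_{k=1}^N|c_k|\ge3/\rho,\qquad N\le(3d/\rho)^{K'}.$$

Discard any steps with $c_k=0$. For $k=N,N-1,\dots,1$, apply Step 3 to $\operatorname{sign}(c_k)t_k$.

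Suppose stage $k$ leads from $x$ to $x'$. Then $x'-x$ lies in $W_0+\mathbb R\tilde t_k$, which is orthogonal to $\xi_k$. Consequently,

$$\langle\xi_{k-1},x'\rangle=\langle\xi_k,x\rangle+c_k\langle\tilde t_k,x'\rangle\ge\langle\xi_k,x\rangle+\rho|c_k|.$$

If the procedure never stopped, summing over $k$ would give $\langle\xi_0,x\rangle\ge-1+3=2$ at the final point. This contradicts $\|x\|\le1$. So the procedure leaves the unit ball within $O(N\sqrt d/s_0^2)\le(d/s_0)^{K''}$ moves. ∎
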